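\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist,xspace,times,fullpage}
\usepackage[ruled,lined]{algorithm2e}

\newcommand{\pinp}[1][p]{\textsc{\ensuremath{#1}-in-\ensuremath{#1}-Co\-Schedule}\xspace}
\newcommand{\AND}{\textsc{and}\xspace}
\newcommand{\OR}{\textsc{or}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Complexity of Co-Scheduling \\ on a Fixed Number of Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-schedule divides a workload of parallel tasks into packs that run one after the other, and shares the $p$ processors among the tasks of each pack. We consider minimizing the total execution time for monotone tasks, with no additional limit on the number of tasks per pack. This problem is polynomial for $p=2$, and Aupy, Shantharam, Benoit, Robert and Raghavan left the case $p=3$ open. We determine its complexity for every fixed $p\geq 3$. The answer depends on the number $r$ of primes smaller than~$p$. We give an exact algorithm that runs in time $2^{O(n^{1-1/r}\log^4(nM))}$ for $n$ tasks with integer execution times at most~$M$. For $p=3$ the problem is NP-complete, but our algorithm is quasi-polynomial on unary inputs. For every $p\geq4$ it is strongly NP-complete, and the exponent $1-1/r$ is optimal under the Exponential Time Hypothesis. The lower bounds hold even when each task is either sequential or perfectly parallel. For fixed $p$, we also obtain an approximation scheme whose running time is subexponential in $1/\varepsilon$.
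\end{abstract}

\section{Introduction}

Few applications can use a whole parallel platform efficiently, so it often pays to run several of them side by side. In the co-scheduling model of Aupy, Shantharam, Benoit, Robert and Raghavan~\cite{aupy}, the applications are grouped into \emph{packs}. Those in a pack start together, and the next pack waits until all of them have finished. The scheduler decides which applications go together and how many processors each one receives.

Formally, there are $n$ tasks and $p$ processors, and task $T_i$ takes time $t_{i,j}$ on $j$ processors. Tasks are \emph{monotone}: an additional processor never increases the time and never decreases the work. The \pinp problem asks for packs whose execution times have minimum sum. It is solved by matching when $p=2$, and the NP-completeness proof of~\cite{aupy} needs a number of processors that grows with the instance. Neither result covers the natural situation in which the platform is given and only the workload grows. In particular, \pinp[3] is singled out in~\cite{aupy} as the simplest open case.

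In this paper we treat every fixed $p\geq 3$. Let $r$ be the number of primes smaller than $p$, and let the execution times be integers at most $M$. Our results are as follows.
\begin{compactitem}
\item \pinp[3] is NP-complete. For $p\geq4$, \pinp is strongly NP-complete, and under the Exponential Time Hypothesis (ETH) it cannot be solved in time $2^{o(n^{1-1/r})}M^{O(1)}$. Sequential and perfectly parallel tasks suffice for these results (Theorem~\ref{thm.hard}).
\item For arbitrary monotone tasks, \pinp can be solved in time $2^{O(n^{1-1/r}\log^4(nM))}$ (Theorem~\ref{thm.exact}). Hence \pinp[3] is not strongly NP-hard, unless all of NP can be solved in quasi-polynomial time.
\item A $(1+\varepsilon)$-approximation can be computed in polynomial time plus $2^{O((1/\varepsilon)^{1-1/r}\log^4(1/\varepsilon))}$ (Theorem~\ref{thm.approx}).
\end{compactitem}
Table~\ref{tab.summary} lists the first cases. The exponent stays the same from four to five processors, and increases from five to six.

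\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$p$ & $r$ & Complexity & Logarithm of the running time when $M=n^{O(1)}$\\ \hline
$3$ & $1$ & NP-complete & $O(\log^4 n)$\\
$4,5$ & $2$ & strongly NP-complete & $\tilde\Theta(n^{1/2})$\\
$6,7$ & $3$ & strongly NP-complete & $\tilde\Theta(n^{2/3})$\\
$8,\dots,11$ & $4$ & strongly NP-complete & $\tilde\Theta(n^{3/4})$\\ \hline
\end{tabular}
\caption{Complexity of \pinp. The notation $\tilde\Theta$ hides polylogarithmic factors, and the lower bounds in the last column assume ETH.}
\label{tab.summary}
\end{table}

The primes appear for the following reason. In a pack that wastes little processor time, the sequential times of any two tasks are nearly in a ratio $j/j'$ with $j,j'<p$. These ratios generate a group isomorphic to $\mathbb{Z}^r$. Bounding the execution times removes one dimension from this lattice, and the small deviations from exact ratios add one back. An exchange argument shows that an optimal co-schedule has low density in the resulting space, so the problem behaves like a geometric problem in dimension $r$. For the lower bound we draw a Boolean formula in the same space, and use Baker's theorem on linear forms in logarithms to keep the numbers small.

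Section~\ref{sec.related} reviews related work, and Section~\ref{sec.pb} defines the problem. All results are proved in Section~\ref{sec.theory}. Section~\ref{sec.conc} lists the questions that remain.

\section{Related work}
\label{sec.related}

Co-scheduling with two tasks per pack was studied by Shantharam, Youn and Raghavan~\cite{syp}. The closest work to ours is that of Aupy et al.~\cite{aupy}, who allow $k$ tasks per pack. They show that the problem is polynomial for $k\leq2$, and strongly NP-complete for $k\geq3$ when $p$ is part of the input. They also give a $3$-approximation for the unconstrained case $k=p$, and exact methods of exponential cost. The model was later extended to failures~\cite{resilient} and to several resource types~\cite{sun}. For fixed $p\geq3$, we are aware of no earlier hardness result and of no subexponential exact algorithm.

When processor counts are prescribed, packs are the levels of two-dimensional packing~\cite{coffman}. When all tasks are sequential, they are the batches of a batching machine, and sorting minimizes the makespan~\cite{brucker}. Theorem~\ref{thm.hard} shows that adding perfectly parallel tasks to this easy case already makes it hard.

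Without the pack constraint, one obtains the scheduling of moldable tasks. For general profiles, that problem is solvable in pseudo-polynomial time on two or three processors, and strongly NP-hard on four or more~\cite{duleung,henning}. For monotone tasks there are approximation schemes~\cite{jansenland} and fast constant-factor algorithms, see~\cite{edler} for a recent one. These results do not transfer to packs, whose cost is a sum of maxima.

Running times of the form $2^{n^{1-1/d}}$, with matching lower bounds, are typical of geometric problems in $\mathbb{R}^d$~\cite{marx,deberg}. The algorithms for such problems rest on separator theorems~\cite{mttv,smith}. Our separator adapts the smallest-ball argument of that literature, in the form given by Har-Peled~\cite{harpeled}. Our reduction goes through an orientation problem whose vertices are the \AND and \OR vertices of Hearn and Demaine's constraint logic~\cite{hearn}. An approximation scheme subexponential in $1/\varepsilon$ is known for a different scheduling problem, $\ell_q$-norm load balancing~\cite{chen}.

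\section{Problem definition}
\label{sec.pb}

There are $n$ independent tasks $T_1,\dots,T_n$ and $p$ identical processors. Throughout, $p\geq3$ is fixed, and hidden constants may depend on it. The primes smaller than $p$ are $2=q_1<\dots<q_r$.

\textbf{Speedup profiles --}
Task $T_i$ runs for time $t_{i,j}>0$ on $j$ processors. As in~\cite{aupy}, we assume that
\begin{equation}
t_{i,j+1}\leq t_{i,j} \quad\text{and}\quad j\,t_{i,j}\leq (j+1)\,t_{i,j+1} \qquad (1\leq j<p).
\label{eq.mono}
\end{equation}
The \emph{size} of $T_i$ is $a_i=t_{i,1}$, and we let $A=\sum_i a_i$. A task is \emph{sequential} if $t_{i,j}=a_i$ for all $j$, and \emph{perfectly parallel} if $t_{i,j}=a_i/j$ for all $j$. Both profiles satisfy~\eqref{eq.mono}.

\textbf{Co-schedules --}
A \emph{pack} $P$ is a nonempty set of tasks with processor counts $\sigma(i)\geq1$ whose sum is at most $p$. Its \emph{cost} is $h(P)=\max_{T_i\in P}t_{i,\sigma(i)}$. A \emph{co-schedule} is a partition of the tasks into packs, and its cost is the sum of their costs.

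\textbf{\pinp optimization problem --}
Given positive integers $t_{i,j}\leq M$ satisfying~\eqref{eq.mono}, where $M\geq2$, find a co-schedule of minimum cost $\OPT$. The decision version asks whether $\OPT$ is at most a given deadline.

\textbf{Waste --}
The \emph{waste} of a pack is $w(P)=p\,h(P)-\sum_{T_i\in P}a_i$, and the waste of a co-schedule is the sum over its packs. A co-schedule of waste $w$ has cost $(A+w)/p$, so minimizing cost and minimizing waste are equivalent. By~\eqref{eq.mono}, $a_i\leq\sigma(i)h(P)$ for each $T_i\in P$. Moreover $w(P)\geq\sum_{T_i\in P}(\sigma(i)h(P)-a_i)$. Therefore $w(P)\geq0$ and
\begin{equation}
\frac{a_i}{\sigma(i)}\in J(P):=[\,h(P)-w(P),\;h(P)\,]\qquad\text{for all } T_i\in P.
\label{eq.span}
\end{equation}
We call $J(P)$ the \emph{span} of $P$.

\section{Theoretical results}
\label{sec.theory}

Section~\ref{sec.complexity} proves the lower bounds. Section~\ref{sec.structure} establishes a sparsity property of optimal co-schedules, from which Section~\ref{sec.exact} derives the exact algorithm. Section~\ref{sec.approx} gives the approximation scheme.

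\subsection{Complexity}
\label{sec.complexity}

\begin{theorem}
\label{thm.hard}
The following statements hold even if every task is sequential or perfectly parallel.
\begin{compactenum}[(i)]
\item \pinp[3] is NP-complete.
\item For every fixed $p\geq4$, \pinp is strongly NP-complete. Unless ETH fails, it cannot be solved in time $2^{o(n^{1-1/r})}M^{O(1)}$.
\end{compactenum}
\end{theorem}

We turn a formula into a graph, the graph into a layout, and the layout into a set of tasks. In this section, ``parallel'' means perfectly parallel.

\medskip\noindent\textbf{An orientation problem --}
An \emph{\AND/\OR graph} is a graph with two kinds of vertices. An \OR vertex has degree two or three. An \AND vertex has degree three, and one of its edges is its \emph{main} edge. An orientation is \emph{valid} if every \OR vertex is entered by at least one edge, and every \AND vertex is entered by its main edge or by both other edges.

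Take a 3-SAT formula, simplified so that each clause has two or three distinct variables and each variable occurs at least twice. Replace the occurrences of each variable by new variables, tied together by a cycle of implications~\cite{tovey,dahlhaus}. After negating some variables, each one occurs twice positively and once negatively. In the incidence graph, let the clauses be \OR vertices and the variables be \AND vertices, with the negative occurrence as main edge.

A satisfying assignment gives a valid orientation: direct the edges of true literals to their clauses, and all others to their variables. Conversely, given a valid orientation, set a variable to true exactly when its main edge enters it. Every edge that enters a clause is then a true literal.

The transformation has linear size, and it preserves planarity if each cycle follows the order of the edges around the variable. By~\cite{lichtenstein} and~\cite{ipz}, we obtain two facts. Deciding whether a valid orientation exists is NP-hard on planar \AND/\OR graphs. On graphs with $m$ vertices in which each edge joins an \AND vertex to an \OR vertex, it is NP-hard and, under ETH, cannot be done in time $2^{o(m)}$.

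\medskip\noindent\textbf{Layouts --}
A \emph{track} is a number $q_1^{e_1}\cdots q_r^{e_r}$ with integer exponents. A \emph{point} is a pair $(\rho,f)$ formed by a track $\rho$ and an integer \emph{level} $f\geq0$. The point $(\rho,f)$ \emph{reaches} the points $(\rho/j,f)$ for $1\leq j<p$. In particular, it reaches itself.

A \emph{layout} of an \AND/\OR graph gives each vertex $v$ a track $\tau_v$, and each edge $e$ an even level $f_e$, with distinct levels for edges that share a vertex. It also gives each edge $e=\{v,v'\}$ a \emph{wire}. This is a sequence of at least two points of level $f_e$, with tracks at least~$1$, going from $(\tau_v,f_e)$ to $(\tau_{v'},f_e)$. Each \emph{step} of the wire multiplies or divides the track by a prime smaller than $p$, and no prime is used in both ways on the same wire. The points of a wire are thus distinct. We call them \emph{nodes}, and we call the two ends \emph{terminals}.

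The \emph{column} of $v$ consists of the points $(\tau_v,f)$ with $f$ between the smallest and the largest level of an edge at $v$, inclusive. Two consecutive terminals $(\tau_v,f)$ and $(\tau_v,f')$ of $v$ delimit a \emph{switch}. Its \emph{center} is $(\tau_v,\frac{f+f'}2)$ and its \emph{driver} is $(2\tau_v,\frac{f+f'}2)$. We require the following.
\begin{compactenum}[(L1)]
\item Columns are pairwise disjoint.
\item A node reaches no node of another wire, and no point of a column other than the terminals of its own wire.
\item A driver reaches no node, and no point of a column other than the center of its own switch.
\item At an \AND vertex $v$, the terminal of the main edge is the middle one, and its neighbor on the wire has track $2\tau_v$.
\end{compactenum}

\begin{lemma}
\label{lem.layout3}
Let $p=3$. Given a planar \AND/\OR graph, one can compute in polynomial time a layout of an \AND/\OR graph that has a valid orientation if and only if the given graph has one.
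\end{lemma}

\begin{proof}
A planar graph of maximum degree three has a crossing-free orthogonal drawing on a grid of polynomial size, computable in polynomial time~\cite{valiant}. Refine the grid by a constant factor and redraw a small box around each vertex, so that two edges leave to the north and to the south and bend inside the box, while the third edge, if any, leaves to the east. At an \AND vertex we let the main edge leave to the east. This is possible because the other two edges can be assigned to north and south according to the cyclic order of the three.

Each maximal vertical segment now contains at most one vertex. Place a new \OR vertex of degree two on each one that contains none. In a valid orientation, a subdivided edge enters at most one of its ends, and it can be made to enter either one. So subdividing does not affect the existence of a valid orientation.

Make the coordinates nonnegative, double them, and identify the grid point $(X,Y)$ with the point $(2^X,Y)$. The columns are the maximal vertical segments, and the wires are the maximal horizontal segments. Conditions (L1) and (L4) hold by construction. A point reaches only itself and its western neighbor. All segments have even endpoints, so a point with odd $X$ lies on no column, and it lies on a wire only if both its horizontal neighbors do. Since the drawing has no crossing, (L2) and (L3) follow.
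\end{proof}

\begin{lemma}
\label{lem.layoutp}
Let $p\geq4$. Consider an \AND/\OR graph with $m$ vertices in which each edge joins an \AND vertex to an \OR vertex, and let $L=\lceil m^{1/(r-1)}\rceil$. One can compute in polynomial time a layout with levels $O(m)$ and $O(L)$ nodes per wire, in which the track of every node lies in $[1,4p^2)$ and has exponents of absolute value $O(L)$.
\end{lemma}

\begin{proof}
Give the edges the levels $0,2,4,\dots$ in any order. Give the vertices distinct vectors $(\alpha_2,\dots,\alpha_r)$, taken from $\{1,\dots,L\}^{r-1}$ for \AND vertices and from $\{-L,\dots,-1\}^{r-1}$ for \OR vertices. Let $\tau_v$ be $q_2^{3p\alpha_2}\cdots q_r^{3p\alpha_r}$ times the power of $2$ that brings it into $[1,2)$. Define the \emph{distance} between two tracks as the largest absolute difference between their exponents of an odd prime. The tracks of distinct vertices are at distance at least $3p$, which gives (L1). Dividing by an integer $j<p$ moves a track by distance less than $p$.

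Let an edge join the \AND vertex $v$ to the \OR vertex $v'$. Then $\tau_{v'}$ is obtained from $\tau_v$ by $O(L)$ doublings and $O(L)$ divisions by odd primes, with at least one of each. We order them as follows: double if the current track is less than $2p^2$ and a doubling remains, and otherwise divide. A division is available when required, because the final track is less than $2$. All tracks stay in $[1,4p^2)$, and the first step is a doubling.

A division performed while a doubling remains leads to a track larger than $2p$. So a node of track at most $2p$ comes either before the first division or after the last doubling. In the first case it is at distance $0$ from $\tau_v$. In the second case at most $\log_3(4p^2)\leq p$ steps remain. Hence
\begin{equation}
\text{a node of track at most $2p$ is within distance $p$ of a terminal of its wire.}
\label{eq.near}
\end{equation}

Different wires have different levels. If a node reaches the column of a vertex $u$, then its track is $j\tau_u<2p$ for some $j<p$. By~\eqref{eq.near}, $\tau_u$ is within distance $2p$ of a terminal of the wire. So $u$ is an end of the edge, and the point reached is that terminal. This proves (L2).

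A driver of $v$ reaches only tracks that are smaller than $4$ and within distance $p$ of $\tau_v$. The only point of a column that it reaches is therefore its center. By~\eqref{eq.near}, any node that it reaches would belong to the wire of an edge at $v$, and no such edge has the level of the driver. This proves (L3).

The argument so far works for any order of the levels, and it remains to choose an order satisfying (L4). Each edge has exactly one \AND end. So we can list the edges in consecutive triples, one for each \AND vertex, with the main edge second.
\end{proof}

\noindent\textbf{The tasks --}
Fix a layout with levels in $\{0,\dots,F\}$. Let $\Lambda$ be the set of tracks of the points reached by nodes and drivers. All of them exceed $1/p$. Let $\mu\leq1$ be the largest number such that $\rho'\geq(1+\mu)\rho$ for all $\rho<\rho'$ in $\Lambda$. We put
\[
\eta=\frac{\mu}{F+1},\qquad \Delta=\frac{\eta}{p},
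\]
and define the \emph{position} of $(\rho,f)\in\Lambda\times\{0,\dots,F\}$ as $\rho(1+f\eta)$. Positions are ordered by track first and by level second. They cut $(0,\infty)$ into open \emph{cells} of length at least $\Delta$. A task \emph{located at} a point has the position of that point as its size. If a parallel task located at a point runs on fewer than $p$ processors, its execution time is the position of a point reached by that point. We use rational sizes for now and round them at the end.

The terminals of main edges at \AND vertices are the \emph{main} nodes. All other nodes are \emph{ordinary}, and each ordinary node $s$ has a label $\varphi_s$, given in the following table.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Nodes & Labels, by increasing level\\ \hline
Interior node of a wire & $0$\\
Terminals of an \OR vertex of degree two & $0,\ 1$\\
Terminals of an \OR vertex of degree three & $0,\ 2,\ 0$\\
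The two ordinary terminals of an \AND vertex & $1,\ 1$\\ \hline
\end{tabular}
\end{center}
The instance consists of the following tasks.
\begin{compactitem}
\item At each ordinary node $s$: $b_s=(1-\varphi_s)\bmod p$ sequential tasks, and $p-2$ parallel tasks called \emph{spares}.
\item At each main node $s$: $b_s=p-2$ sequential tasks, and no spare.
\item For each step of a wire: one parallel task, called its \emph{link}, located at the end with the larger track.
\item For each switch: $p-1$ sequential tasks at its center, one sequential task at its lower terminal, and one parallel task at its driver.
\end{compactitem}
If the terminals of a switch have positions $y<y'$, then its center has position $c=(y+y')/2$. We call $c-y=y'-c\geq\Delta$ its \emph{radius}. Let $W$ be the sum of the radii of all switches.

Each switch will have a state, $0$ or $1$. Given the states, let $z_s\in\{0,1,2\}$ be the sum of the states of the switches delimited by the node $s$. We will see that the number $\pi_s$ of processors that parallel tasks must occupy at $s$ is governed by
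\begin{equation}
b_s+z_s+\pi_s\equiv0\pmod p.
\label{eq.cong}
\end{equation}
The \emph{demand} of $s$ is the least nonnegative solution $\pi_s$, and $s$ is \emph{short} if its demand exceeds its number of spares. An ordinary node is short exactly when $z_s=\varphi_s$, and its demand is then $p-1$. In particular, interior nodes are always short. A main node has demand $2-z_s$, so it is short exactly when $z_s\neq2$. Listing the states of a vertex by increasing level, the short terminals are as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
\OR, degree two & $0$: bottom;\quad $1$: top\\
\OR, degree three & $01$: bottom;\quad $11$: middle;\quad $10$: top;\quad $00$: bottom and top\\
\AND & $00$: main;\quad $11$: bottom and top;\quad $01$ or $10$: main and one other\\ \hline
\end{tabular}
\end{center}
Consequently, \emph{an orientation is valid if and only if the states can be chosen so that the edge of every short terminal enters the vertex of that terminal}. For a valid orientation, the states $00$ and $11$ suffice at \AND vertices.

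\begin{lemma}
\label{lem.yes}
If the graph has a valid orientation, then there is a co-schedule of waste at most $W$.
\end{lemma}

\begin{proof}
Choose the states as just described. Consider a switch with positions $y<c<y'$. In state $0$, its $p$ sequential tasks form a pack of waste $c-y$. In state $1$, its parallel task runs on two processors together with $p-2$ of its tasks of size $c$, in a pack of waste $0$. The switch then hands its task of size $y$ to its lower terminal, and its last task of size $c$ to its upper terminal. In this way each node $s$ receives $z_s$ sequential tasks in addition to its own $b_s$.

Offer each link to the end of its step that is closer to the head of the edge. Every short node is offered a link. The execution time of this link equals the position of the node when it runs on $j$ processors, where $j$ is $1$ or the prime of the step.

A node that is not short meets its demand with spares, each on one processor. A short ordinary node uses its link and $p-1-j\leq p-2$ spares. A short main node has $z_s=0$ and demand $2$, and by (L4) its link meets this demand exactly.

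By~\eqref{eq.cong}, the tasks gathered at a node occupy a multiple of $p$ processors. At most one of them uses several processors, so they can be split into packs of exactly $p$ processors. All of them run for a time equal to the position of the node, except for a task handed over by the switch below, which causes a waste of at most the radius of that switch. Finally, each unused parallel task runs alone on $p$ processors, with waste $0$. Each switch has thus contributed at most its radius.
\end{proof}

\begin{lemma}
\label{lem.no}
If there is a co-schedule of waste less than $W+\Delta$, then the graph has a valid orientation.
\end{lemma}

\begin{proof}
We may assume that sequential tasks use one processor, so that $\sigma(i)t_{i,\sigma(i)}=a_i$ for every task. Let
\[
\mathrm{idle}(t)=p\cdot|\{P: h(P)>t\}|-\sum_{i:\ t_{i,\sigma(i)}>t}\sigma(i).
\]
This function is nonnegative, and its integral over $(0,\infty)$ is the waste. Let $g(t)=\mathrm{idle}(t)\bmod p$, so that $\int g<W+\Delta$. Modulo $p$, the jump of $g$ at $t$ is the total number of processors of the tasks with execution time exactly $t$. Tasks on $p$ processors contribute nothing to it. Hence $g$ is constant on each cell.

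\emph{States.} Consider a switch with positions $y<c<y'$. By (L1)--(L3), the only tasks that can run on fewer than $p$ processors for a time in $(y,y')$ are its $p-1$ tasks of size $c$, and its parallel task on two processors. So $g$ is constant on $(y,c)$ and on $(c,y')$, and its jump at $c$ is $\pm1$ modulo $p$. In particular, $\int_y^{y'}g$ is a positive integer multiple of the radius.

The intervals $(y,y')$ of different switches are disjoint. Since $\int g<W+\Delta$, each of these integrals equals the radius, and $g=0$ on all remaining cells. We give a switch state $0$ if $g$ takes the values $1,0$ on its two halves, and state $1$ if it takes the values $0,1$.

Say that a parallel task is \emph{used at} a node $s$ if it runs on fewer than $p$ processors and its execution time is the position of $s$. Let $\pi_s$ be the total number of processors of these tasks. Let $\beta=1$ if $s$ is the lower terminal of a switch, and $\beta=0$ otherwise. By the definition of the states, the jump of $g$ at the position of $s$ is $\beta-z_s$. By counting processors, it is congruent to $b_s+\beta+\pi_s$. So~\eqref{eq.cong} holds. At a short node, $\pi_s$ therefore exceeds the number of spares.

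\emph{Wires.} By (L2) and (L3), a task used at $s$ is located at a node $s'$ of the same wire, whose track is an integer multiple of the track of $s$. No prime is used in both ways on the wire, so every step from $s'$ to $s$ is a division. We say that the task \emph{crosses} these steps. Direct each step toward its smaller track if some task crosses it, and toward its larger track otherwise.

We claim that some step points to each short node. Suppose that all steps at $s$ point away from $s$. Then no task crosses a step into $s$. So all tasks used at $s$ are located at $s$, and each runs on one processor. For each link located at $s$, the corresponding step points to its smaller track and is thus crossed by some task. That task is located at $s$, because otherwise it would also cross a step into $s$. If $s$ has two links, the two tasks are distinct, as they are used on opposite sides of $s$. So the number of tasks left for use at $s$ is at most its number of spares, and $s$ is not short. This proves the claim.

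A wire with $\ell$ steps has $\ell-1$ interior nodes, all of them short. By the claim, at most one of its terminals is short. Orient each edge toward its short terminal if it has one, and arbitrarily otherwise. By the table of short terminals, this orientation is valid.
\end{proof}

To bound the numbers we use the following case of Baker's theorem~\cite[Theorem~3.1]{baker}. There is a constant $C$, depending only on $q_1,\dots,q_r$, such that for all $H\geq2$ and all integers $e_1,\dots,e_r$ of absolute value at most $H$, not all zero,
\begin{equation}
|e_1\ln q_1+\dots+e_r\ln q_r|\geq H^{-C}.
\label{eq.baker}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.hard}]
Membership in NP is clear. Let $D=(A+W)/p$. By Lemmas~\ref{lem.yes} and~\ref{lem.no}, the optimal cost is at most $D$ if a valid orientation exists, and at least $D+\Delta/p$ otherwise.

Let $N=\lceil 2np/\Delta\rceil$ and replace each size $a_i$ by $p!\lceil Na_i\rceil$, keeping each task sequential or parallel. All execution times become integers. A co-schedule of cost $x$ now has cost between $p!Nx$ and $p!(Nx+n)$. Since $N\Delta/p\geq2n$, the deadline $\lfloor p!(ND+n)\rfloor$ can be met if and only if a valid orientation exists.

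For $p=3$, use Lemma~\ref{lem.layout3}. The tracks are powers of $2$ with polynomially bounded exponents, and $\mu=1$. All numbers have polynomially many bits, which proves (i).

For $p\geq4$, use Lemma~\ref{lem.layoutp}. The ratio of two tracks of $\Lambda$ has exponents of absolute value $O(L)$, so~\eqref{eq.baker} gives $1/\mu=m^{O(1)}$. The original sizes are $O(1)$, and $F=O(m)$. There are $O(1)$ tasks per node and per switch, so
\[
n=O(mL)=O(m^{r/(r-1)})\qquad\text{and}\qquad M=O(N)=m^{O(1)}.
\]
The problem is therefore strongly NP-hard. Since $n^{1-1/r}=O(m)$, an algorithm with running time $2^{o(n^{1-1/r})}M^{O(1)}$ would solve the orientation problem in time $2^{o(m)}$, contradicting ETH.
\end{proof}

\subsection{The packs of an optimal co-schedule}
\label{sec.structure}

We return to arbitrary monotone tasks with integer execution times. The algorithm rests on the fact that the spans of an optimal co-schedule overlap very little.

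\begin{theorem}
\label{thm.sparse}
Suppose that the sizes $a_i$ are pairwise distinct. In any optimal co-schedule, each real number belongs to the spans of $O(\log M)$ packs.
\end{theorem}

The proof compares with \emph{sequential packing}: give each task one processor, sort the tasks by non-increasing size, and form packs of $p$ consecutive tasks, the last pack being possibly incomplete.

\begin{lemma}
\label{lem.seq}
The sequential packing of tasks with sizes in $[\alpha,\beta]$ has waste at most $p\beta$. If the number of tasks is a multiple of $p$, it has waste at most $p(\beta-\alpha)$.
\end{lemma}

\begin{proof}
Let $h_1\geq\dots\geq h_m$ be the costs of the packs. For $\ell<m$, pack $\ell$ has $p$ tasks of size at least $h_{\ell+1}$, so its waste is at most $p(h_\ell-h_{\ell+1})$. The last pack has waste at most $ph_m$, and at most $p(h_m-\alpha)$ if it has $p$ tasks. Summing gives both bounds.
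\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sparse}]
Consider the packs whose spans contain $x$. By~\eqref{eq.span}, those of waste $0$ contain only tasks with sizes in $\{x,2x,\dots,px\}$, so there are at most $p$ of them.

The others have integer waste between $1$ and $pM$. Classify them by the sorted list $(j_1,\dots,j_k)$ of their processor counts, and by the power of two $\lambda$ such that $\lambda\leq w(P)<2\lambda$. There are $O(\log M)$ classes. We show that each has fewer than $5p^2$ packs.

Otherwise, select $5p^2$ packs from one class. Their total waste is at least $5p^2\lambda$, and their spans lie in $[x-2\lambda,x+2\lambda]$. For each $\ell\leq k$, collect the $\ell$-th task of every selected pack. By~\eqref{eq.span}, these $5p^2$ tasks have sizes in an interval of length $4\lambda j_\ell$. By Lemma~\ref{lem.seq}, their sequential packing has waste at most $4p\lambda j_\ell$. Doing this for every $\ell$ reschedules all the tasks of the selected packs with waste at most $4p\lambda\sum_\ell j_\ell\leq4p^2\lambda$. This contradicts optimality.
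\end{proof}

\subsection{Computing the optimal solution}
\label{sec.exact}

\begin{theorem}
\label{thm.exact}
For every fixed $p\geq3$, \pinp can be solved in time $2^{O(n^{1-1/r}\log^4(nM))}$.
\end{theorem}

We use divide and conquer. The next lemma finds a balanced split of the tasks that cuts few packs of an optimal co-schedule, without knowing that co-schedule. Let $\gamma=2^{-r-1}$.

\begin{lemma}
\label{lem.sep}
There is a constant $\kappa$ with the following property. Given a set $S$ of $n\geq2$ tasks with distinct sizes, one can compute in polynomial time a set $X\subseteq S$ with $\gamma n\leq|X|\leq n/2$ such that, in every optimal co-schedule of $S$, at most $\kappa\,n^{1-1/r}\log^2M$ packs meet both $X$ and $S\setminus X$.
\end{lemma}

\begin{proof}
Let $L=\lceil n^{1/r}\rceil$. For an integer $\ell\geq0$ and a closed interval $I\subset(0,\infty)$, define
\[
Q_\ell=\{q_1^{e_1}\cdots q_r^{e_r}:\ e_1,\dots,e_r\in\mathbb{Z},\ |e_2|,\dots,|e_r|\leq\ell\},\qquad
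S(I,\ell)=\{T_i\in S:\ a_i\in Q_\ell\cdot I\}.
\]
The exponent of $2$ is unrestricted, so $S([1,2],\ell)=S$. Every ratio $j/j'$ with $1\leq j,j'<p$ belongs to $Q_p$. For each $x>0$, the number of elements of $Q_{2L}\cdot x$ in $[1/p,pM]$ is at most
\[
E=(4L+1)^{r-1}\bigl(1+\log_2(p^2M)\bigr)=O(n^{1-1/r}\log M).
\]
If $\gamma n\leq E$, there are only $O(E)$ packs, and any set $X$ of $\lfloor n/2\rfloor$ tasks will do. Assume that $\gamma n>E$.

\emph{Choice of $X$.} Among the intervals $I=[u,v]$ with $|S(I,L)|\geq\gamma n$, take one that minimizes $v/u$. After shrinking and scaling by a power of $2$, it suffices to consider endpoints in $[1,4]$ of the form $a_i/\rho$ with $\rho\in Q_L$. So the minimum exists and can be found in polynomial time. We have $u<v$, because the sizes are distinct and $\gamma n>E$.

Every interval $\rho I$ is the union of two intervals of smaller ratio. By minimality, $|S(\rho I,L)|<2\gamma n$. The set $Q_{2L}$ is the union of the $2^{r-1}$ sets $\rho\,Q_L$ with $\rho=q_2^{\pm L}\cdots q_r^{\pm L}$. Therefore
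\[
|S(I,2L)|\leq2^{r-1}\cdot2\gamma n=n/2.
\]
Each task belongs to $S(I,\ell+p)\setminus S(I,\ell)$ for at most $p$ values of $\ell$. Hence we can find $\ell\in\{L,\dots,2L-1\}$ such that this set has at most $pn/L$ elements. Let $X=S(I,\ell)$. Then $\gamma n\leq|X|\leq n/2$.

\emph{Packs that are cut.} Let $P$ be a pack of an optimal co-schedule that contains $T_i\in X$ and $T_{i'}\notin X$. Both $\sigma(i)$ and $\sigma(i')$ are smaller than $p$. There are at most $pn/L$ such packs with $T_{i'}\in S(I,\ell+p)$.

Suppose now that $T_{i'}\notin S(I,\ell+p)$, and let $y=a_{i'}\sigma(i)/\sigma(i')$. Then $y\notin Q_\ell\cdot I$, whereas $a_i\in\rho I$ for some $\rho\in Q_\ell$. So an endpoint $z\in\{\rho u,\rho v\}$ lies between $a_i$ and $y$, and in particular $z\in[1/p,pM]$. The number $z/\sigma(i)$ lies between $a_i/\sigma(i)$ and $a_{i'}/\sigma(i')$, so by~\eqref{eq.span} it belongs to $J(P)$. There are at most $2pE$ possible values of $z/\sigma(i)$, and by Theorem~\ref{thm.sparse} each belongs to $O(\log M)$ spans. In total, the number of packs that are cut is $O(n/L+E\log M)=O(n^{1-1/r}\log^2M)$.
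\end{proof}

\begin{algorithm}[htb]
\caption{Optimal co-schedule of a set $S$ of tasks with distinct sizes.}
\label{algo.split}
procedure \textsc{Split}($S$)\\
\Begin{
\If{$|S|\leq1$}{\Return{the co-schedule that runs the task of $S$, if any, on $p$ processors}\;}
Compute the set $X$ of Lemma~\ref{lem.sep}\;
\ForEach{family $\mathcal{F}$ of at most $\kappa|S|^{1-1/r}\log^2M$ disjoint packs of tasks of $S$}{
Let $Y$ be the set of tasks in $\mathcal{F}$\;
Form the candidate $\mathcal{F}\cup\textsc{Split}(X\setminus Y)\cup\textsc{Split}(S\setminus(X\cup Y))$\;
}
\Return{a candidate of minimum cost}\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm.exact}]
Assume first that the sizes are distinct, and run Algorithm~\ref{algo.split}. Every candidate is a co-schedule of $S$. By Lemma~\ref{lem.sep}, one of the families $\mathcal{F}$ consists of exactly those packs of an optimal co-schedule that meet both $X$ and $S\setminus X$. The other packs of that co-schedule partition $X\setminus Y$ and $S\setminus(X\cup Y)$. By induction, the corresponding candidate is optimal.

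There are $n^{O(1)}$ possible packs, so each call examines $2^{O(n^{1-1/r}\log^2M\log n)}$ families. Each recursive call has at most $(1-\gamma)|S|$ tasks, so the depth is $O(\log n)$. For $n\geq2$, the running time is thus $2^{O(n^{1-1/r}\log^2M\log^2n)}$.

In general, let $K=n^2M+1$ and multiply all execution times of $T_i$ by $K+i$. This preserves~\eqref{eq.mono}. The new sizes $Ka_i+ia_i$ are distinct, because $0<ia_i<K$. A co-schedule of integer cost $x\leq nM$ gets a cost in $[Kx,Kx+nx]\subset[Kx,K(x+1))$. So every optimal co-schedule of the new instance is optimal for the original one. The new execution times are $O(n^2M^2)$, which gives the stated bound.
\end{proof}

The same proof applies when processor counts are restricted to a set containing $1$, since the exchange in Theorem~\ref{thm.sparse} only assigns one processor per task. The sets $Q_\ell$ then need only the prime $2$ and the primes that divide an allowed count smaller than $p$. In particular, if the counts must be powers of two, the running time is $2^{O(\log^4(nM))}$ for every fixed $p$.

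\subsection{Approximation scheme}
\label{sec.approx}

By Theorem~\ref{thm.hard}, there is no fully polynomial approximation scheme for $p\geq4$ unless $\mathrm{P}=\mathrm{NP}$. The dependence on the accuracy can nevertheless be subexponential, and it is quasi-polynomial for $p=3$.

\begin{theorem}
\label{thm.approx}
For every fixed $p\geq3$ and every rational $\varepsilon\in(0,1/2]$, a co-schedule of cost at most $(1+\varepsilon)\OPT$ can be computed in time polynomial in the input length plus $2^{O((1/\varepsilon)^{1-1/r}\log^4(1/\varepsilon))}$.
\end{theorem}

\begin{proof}
We have $A/p\leq\OPT\leq A$. Let $\delta=\varepsilon/(2p(p+1))$ and $\theta=\delta A$. Sort the tasks by non-increasing size, and let $S'$ consist of the first $\min(n,\lceil(p+1)/\delta\rceil)$ of them. Call a task \emph{small} if its size is at most $\theta$. Fewer than $1/\delta$ tasks are not small.

Let $w^*$ be the waste of an optimal co-schedule. We first show that $S'$ has a co-schedule of waste at most $w^*+p^2\theta$. Keep only the packs of the optimal co-schedule whose cost exceeds $\theta$. There are at most $1/\delta$ of them, so they contain at most $p/\delta$ small tasks. Replace these by the same number of small tasks, taken first in the sorted order, each on one processor. No pack cost increases and the total size does not decrease, so the waste of these packs is at most $w^*$. They now contain only tasks of $S'$. Every other task of $S'$ is small or comes from a pack of cost at most $\theta$, so its size is at most $p\theta$. By Lemma~\ref{lem.seq}, these tasks can be added with waste at most $p^2\theta$.

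Next we round the tasks of $S'$. Let $\nu=\theta/|S'|$ and $t'_{i,j}=\lceil t_{i,j}/\nu\rceil+p$. These times are non-increasing in $j$, and
\[
(j+1)\,t'_{i,j+1}\geq j\,t_{i,j}/\nu+(j+1)p\geq j\,(t_{i,j}/\nu+1+p)\geq j\,t'_{i,j},
\]
so~\eqref{eq.mono} holds. The rounded instance has $O(1/\varepsilon)$ tasks and integer times $O(1/\varepsilon^2)$, and Theorem~\ref{thm.exact} solves it within the stated bound. Since $t_{i,j}\leq\nu t'_{i,j}\leq t_{i,j}+(p+1)\nu$, the solution has true cost at most $(p+1)\theta$ above the optimum for $S'$.

The tasks outside $S'$ are small, and their sequential packing has waste at most $p\theta$. The complete co-schedule has waste at most $w^*+p^2\theta+p(p+1)\theta+p\theta$. Its cost is therefore at most $\OPT+2(p+1)\theta=\OPT+\varepsilon A/p\leq(1+\varepsilon)\OPT$.
\end{proof}

\section{Conclusion}
\label{sec.conc}

Co-scheduling monotone tasks becomes NP-complete on three processors, which answers the question of~\cite{aupy}, and strongly NP-complete on four. For fixed $p\geq4$ and polynomially bounded execution times, the best possible running time under ETH is $2^{\tilde\Theta(n^{1-1/r})}$, where $r$ counts the primes below $p$. The hardness does not depend on elaborate speedup profiles, since the two extreme profiles suffice. It comes from the multiplicative relations among processor counts.

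The constants in our algorithms grow quickly with $p$, and we make no claim about their practical performance. Two questions remain. The first is whether the quasi-polynomial algorithm for $p=3$ can be improved to a pseudo-polynomial one. The second concerns a limit of $k$ tasks per pack, with $3\leq k<p$ and $p$ fixed. Our reduction and our exchange argument both use packs of $p$ tasks, so neither covers that case.

\end{document}
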